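# On the Rate-Distortion Function for Bandlimited Digital Signals Sampled Asynchronously at Arbitrarily Low Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion function (RDF) of an asynchronously sampled communications signal has so far been studied by replacing the signal with a Gaussian process. We study the digital signal itself: a linear modulation with a finite constellation, sampled once every $\alpha$ symbol periods. The pulses have bounded, compactly supported spectra and satisfy a linear independence condition, which is automatic for a single nonzero pulse. The symbols are stationary and ergodic, with zero mean and a bounded spectrum.

We prove that for every irrational $\alpha$, however large, and every sampling phase, the RDF tends to $\alpha$ times the entropy rate of the symbols as the distortion vanishes. Asynchronous sampling therefore preserves the information rate at every sampling rate. For one pulse and independent symbols, we determine exactly the worst-case loss of synchronous sampling. For one pulse, uniform $M$-ary pulse amplitude modulation and irrational $\alpha$, we show that at every distortion the RDF is within $O(\sqrt{\log M})$ of the minimum of the Gaussian RDF and $\alpha\log M$.

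## 1. Introduction

A digitally modulated waveform is a continuous-time (CT) wide-sense cyclostationary (WSCS) process. A device that records or forwards it, such as a compress-and-forward relay, runs on its own clock. The ratio $\alpha$ between its sampling interval and the symbol period is then typically irrational. Such sampling is called *asynchronous*, and sampling with a rational $\alpha$ is called *synchronous*.

The compression of these samples has been analyzed under a Gaussian model. Kipnis, Goldsmith and Eldar [4] found the RDF of WSCS Gaussian processes. Abakasanga, Shlezinger and Dabora [3] treated memoryless asynchronous samples, and Tan, Dabora and Poor [2] added finite memory. In [1], the starting point of this work, the same authors allow a bounded delay between blocks. For diagonally dominant correlations and low distortion, they express the RDF as a limit superior of synchronous RDFs.

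The signals that motivate this line of work carry finitely many bits per second, whereas a Gaussian RDF diverges as the distortion vanishes. Two questions follow. How much of the information in a digital signal survives asynchronous sampling? Over what range of distortions does the Gaussian RDF describe its samples? Second-order statistics cannot answer either question. The difficulty is aliasing: below the Nyquist rate, the samples mix the symbols through a linear system that never repeats itself and may have a large kernel.

Several results show that discreteness can replace samples. Discrete sources can be recovered from a vanishing rate of suitably designed linear measurements [8]. Coded signals can be received at sub-Nyquist and sub-Landau rates [6], [7]. Uncoded symbols can be sent faster than the Nyquist rate when the whole waveform is observed [10]. The closest result known to us is due to Sarangi, Hattori, Komiyama and Pal [9]. They show that a finite binary input to a first-order autoregressive filter is determined by the decimated output, for almost every value of the pole. Here the pulse is prescribed and may be any bandlimited pulse with a bounded spectrum, the symbol stream is infinite in both directions, and no irrational ratio is excluded.

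***Main Contributions:*** We consider bandlimited linear modulations with a finite constellation, under Assumptions 1 and 2 of Sec. 2.3.

- For every irrational $\alpha$ and every phase, the RDF tends to the full entropy of the symbols per sample. Independent, identically distributed (i.i.d.) symbols can be recovered, with an arbitrarily small error rate, from any sufficiently accurate version of the samples (Thm. 1).
- For $\alpha=p/q$ in lowest terms, i.i.d. symbols and one pulse of two-sided bandwidth at most $B$, the largest possible fraction of lost information is exactly $\min\{1,(\lceil\alpha B\rceil-1)/p\}$ (Thm. 2).
- For one pulse, uniform $M$-ary pulse amplitude modulation (PAM) and irrational $\alpha$, the RDF equals the minimum of the Gaussian RDF and $\alpha\log M$, up to an explicit gap of order $\sqrt{\log M}$ (Thm. 3).

The proofs rest on two new facts. First, only finitely many sampling phases can hide the first disagreement between two symbol sequences (Lemma A.1). Second, the logarithm of the signal-to-noise ratio (SNR) of a decision-feedback equalizer is almost independent of the sampling phase, even under heavy aliasing (Lemma B.1).

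Several other ideas are borrowed. Combining linear prediction with rounding goes back to Szegő and Helson, see [13]. We use the decision-feedback decomposition [12] and the Ozarow–Wyner bound [11], which together essentially give Thm. 3 when there is no aliasing. The change of variables in Lemma B.1 is a form of Gabor duality [14]. The proof of Thm. 1(b) is a finite-block version of the disjointness of i.i.d. and zero-entropy processes [15]. The upper bound in Thm. 3 is the classical extremality of Gaussian sources [16].

***Organization:*** Sec. 2 sets up the model and lists the classical results that we use. Sec. 3 states the theorems, Sec. 4 evaluates and discusses them, and Sec. 5 concludes. The proofs are in the appendices.

## 2. Preliminaries, Model and Problem Statement

### 2.1 Notations

Logarithms are natural, $j=\sqrt{-1}$, $a^+=\max\{a,0\}$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. We write $X^l=(X[0],\dots,X[l-1])$. Fourier transforms are $\hat g(f)=\int g(t)e^{-j2\pi ft}dt$ and $\hat d(f)=\sum_kd[k]e^{-j2\pi fk}$. A sequence is *one-sided* if it is square summable and vanishes for $k<0$. The unit impulse is $\delta_0$. The average of an $\alpha$-periodic function $v$ over a period is $\langle v\rangle$.

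### 2.2 Rate-Distortion Theory

**Definition 1.** A code of blocklength $l$ and rate $R$ maps $X^l$ to one of at most $e^{lR}$ reconstructions $\hat X^l\in\mathbb R^l$. The RDF $R(D)$ is the infimum of the rates for which some sequence of codes satisfies $\limsup_{l}\frac1l\mathbb E\|X^l-\hat X^l\|^2\le D$.

We use Fano's inequality in the following form. If a variable with at most $M$ values can be guessed from an observation with error probability at most $x\le1$, then its conditional entropy is at most $\eta_M(x)\triangleq x\log(eM/x)$. The function $\eta_M$ is increasing and concave on $[0,1]$.

### 2.3 Problem Formulation

We take the symbol period as the unit of time. The CT signal and its samples are

$$X_c(t)=\sum_{k\in\mathbb Z}g(t-k)^TA[k],\qquad X[i]=X_c(\phi+i\alpha).$$

Here $g=(g_1,\dots,g_J)^T$ is a vector of real pulses, $\alpha>0$ is the sampling interval, and $\phi\in\mathbb R$ is the sampling phase. All three are known to the encoder and the decoder. Taking $J>1$ allows multicarrier and multiuser signals.

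**Assumption 1 (pulses).** The transform $\hat g$ is bounded and vanishes outside $(-B/2,B/2)$. No nonzero one-sided sequence $d$ satisfies $\sum_kg(t-k)^Td[k]\equiv0$.

The second condition concerns only the unsampled waveform. It holds for every single nonzero pulse, by Fact 1 below. It also holds whenever the shifts $g_s(\cdot-k)$ are orthonormal or form a Riesz sequence.

**Assumption 2 (symbols).** The process $A[k]$ is stationary and ergodic, takes values in a finite set $\mathcal A\subset\mathbb R^J$, and is *$S$-bounded* for some $S$. This means that $\mathbb E(\sum_kc[k]^TA[k])^2\le S\|c\|^2$ for all finitely supported $c$.

Zero-mean i.i.d. symbols satisfy Assumption 2. We denote the entropy rate of the symbols by $\bar H$. The series defining $X_c$ converges in mean square, and $X_c$ is WSCS with period $1$.

Define the sampling operator by $(\mathsf G_\psi d)[i]=\sum_kg(\psi+i\alpha-k)^Td[k]$. For $d\in\ell^2$, Poisson's formula gives

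$$\sum_i(\mathsf G_\psi d)[i]\,e^{-j2\pi f(\psi+i\alpha)}=\frac1\alpha\sum_me^{j2\pi m\psi/\alpha}\,\hat g\big(f+\tfrac m\alpha\big)^T\hat d\big(f+\tfrac m\alpha\big).\tag{1}$$

At most $\lceil\alpha B\rceil$ terms on the right are nonzero. Parseval's identity and the Cauchy–Schwarz inequality then give

$$\|\mathsf G_\psi\|^2\le\Gamma\triangleq\alpha^{-1}\lceil B\rceil\lceil\alpha B\rceil\sup_f\|\hat g(f)\|^2 .$$

A block of $l$ samples spans $N=\lfloor\alpha l\rfloor$ symbols. Since $g,g'\in L^2$, we have $\sum_k\max_{[k,k+1]}\|g\|^2<\infty$. Hence each row and each column of $\mathsf G_\psi$ is a continuous $\ell^2$-valued function of $\psi$, and

$$\tau_l\triangleq\sum_{i=0}^{l-1}\sum_{k\notin[0,N)}\|g(\phi+i\alpha-k)\|^2=o(l).\tag{2}$$

Put $i_k=\lceil(k-\phi)/\alpha\rceil$. The *local phase* of symbol $k$ is $\psi_k=\phi+i_k\alpha-k\in[0,\alpha)$. For finitely supported $c$,

$$\sum_ic[i]X[i_k+i]=\sum_r(\mathsf G_{\psi_k}^Tc)[r]^TA[k+r].\tag{3}$$

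If $\alpha$ is irrational, the $\psi_k$ are equidistributed in $[0,\alpha)$ by Weyl's theorem. If $\alpha=p/q$ in lowest terms, they cycle through $p$ distinct values.

Given $L$, call $k\in[0,N)$ *interior* if $k\ge L$ and $L\le i_k<l-L$. The number of non-interior indices is bounded as $l\to\infty$.

### 2.4 Relevant Classical Results

**Fact 1** ([17, Ch. 2]). The quotients of bounded analytic functions on the unit disc form a field $\mathbb F$, which contains the Hardy space $H^2$. Every element of $\mathbb F$ has boundary values almost everywhere (a.e.). If these vanish on a set of positive measure, the element is zero.

**Fact 2** (matrix Szegő theorem [18]). Let $\mathsf W(f)$, $f\in[0,1]$, be a measurable Hermitian $n\times n$ matrix function with $\mathsf I\preceq\mathsf W\preceq C\mathsf I$. There is a positive definite matrix $\mathsf Q(\mathsf W)$ such that

$$x^*\mathsf Q(\mathsf W)x=\min_{y\text{ one-sided},\ y[0]=x}\int_0^1\hat y^*\mathsf W\hat y\,df,\qquad\log\det\mathsf Q(\mathsf W)=\int_0^1\log\det\mathsf W\,df .$$

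Let $\omega_m(\psi)=e^{-j2\pi m\psi/\alpha}$. Let $\mathsf T_n(h)$ be the Toeplitz matrix with entries $\langle h\,\overline{\omega_m}\,\omega_{m'}\rangle$, $0\le m,m'<n$.

**Fact 3** (strong Szegő theorem in Ibragimov's form [19, Ch. 6]). For a real, bounded, $\alpha$-periodic $v$, the sequence $\log\det\mathsf T_n(e^v)-n\langle v\rangle$ is nondecreasing in $n$. Its limit is

$$\mathcal E(v)\triangleq\sum_{m\ge1}m\,|\langle v\,\omega_m\rangle|^2\in[0,\infty].$$

**Fact 4** ([20]). For $\rho>1$, the unit ball of $\mathbb R^n$ can be covered by at most $Cn^{5/2}\rho^n$ balls of radius $1/\rho$, where $C$ is an absolute constant.

## 3. Results

Assumptions 1 and 2 hold throughout. The first result places no upper bound on the sampling interval.

**Theorem 1.** *Let $\alpha$ be irrational.*

*(a) For every $\phi$,*
$$\lim_{D\downarrow0}R(D)=\alpha\bar H .$$

*(b) Let the symbols be i.i.d. For every $\phi$ and $\epsilon>0$ there is a $D_0>0$ such that the following holds for all large $l$. If $\hat X^l$ is any random vector with $\mathbb E\|X^l-\hat X^l\|^2\le lD_0$, then the maximum a posteriori (MAP) estimates $\hat A[k]$ based on $\hat X^l$ satisfy*
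$$\frac1N\sum_{k=0}^{N-1}\Pr(\hat A[k]\ne A[k])\le\epsilon .$$

*(c) Let the symbols be i.i.d. For a.e. $\phi$, the samples $(X[i])_{i\in\mathbb Z}$ determine all the symbols with probability one.*

Synchronous sampling can lose information, and we can say exactly how much.

**Theorem 2.** *Let $\alpha=p/q$ in lowest terms.*

*(a) The identity in Thm. 1(a) holds for all but finitely many $\phi\in[0,\alpha)$.*

*(b) Let $J=1$ and let the symbols be i.i.d. For every $\phi$ and $B$,*
$$\min_g\ \lim_{D\downarrow0}R(D)=\alpha\bar H\left(1-\frac{\lceil\alpha B\rceil-1}{p}\right)^{+},$$
*where $g$ ranges over the pulses that satisfy Assumption 1 with this $B$.*

*Proof.* Thms. 1 and 2 are proved in Appendix A. ∎

We next consider all distortion levels. Let $J=1$, and let the symbols be i.i.d. and uniform on $M\ge2$ equally spaced points, with zero mean and unit variance. Let $R_G(D)$ be the RDF of the Gaussian process with the same covariance as $X[i]$. Define

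$$\Delta(D)=\min\{R_G(D),\ \alpha\log M\}-R(D),$$

$$b=\frac{(\alpha B-1)^+\,\Gamma}{\|g\|_{L^2}^2},\qquad c_0=\frac\alpha2\log\frac{\pi e}3+\frac12\log2 .$$

The constants $b$ and $c_0$ do not depend on $M$, $D$ or $\phi$.

**Theorem 3.** *In this setting, let $\alpha$ be irrational. For all $M\ge2$, $D>0$, $\phi\in\mathbb R$ and $\epsilon\in(0,1]$:*

*(a)* $\ 0\le\Delta(D)\le\frac\alpha2\sqrt{b\log M}+c_0$.

*(b) If $R_G(D)\le(1-\epsilon)\alpha\log M$, then $\Delta(D)\le\frac{\alpha b}{4\epsilon}+c_0$.*

*(c) If $R_G(D)\ge(1+\epsilon)\alpha\log M$, then $\Delta(D)\le(\frac12+\alpha+2\alpha\log M)\,M^{-\kappa}$, where $\kappa=\frac{\epsilon^2}{12(1+b)}$.*

*Proof.* See Appendix B. ∎

## 4. Closed-Form Evaluations and Discussion

**The ideal lowpass pulse.** Take $g=\operatorname{sinc}$, $B=1$, $M$-ary PAM and $\alpha>1$. The samples have autocorrelation $\operatorname{sinc}(\alpha i)$. Their spectral density equals $\lceil\alpha\rceil/\alpha$ on a fraction $\{\alpha\}=\alpha-\lfloor\alpha\rfloor$ of the band, and $\lfloor\alpha\rfloor/\alpha$ on the rest. For $D\le\lfloor\alpha\rfloor/\alpha$, reverse water-filling gives

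$$R_G(D)=\tfrac12\log\frac{\gamma_\alpha}D,\qquad\gamma_\alpha=\alpha^{-1}\lfloor\alpha\rfloor^{1-\{\alpha\}}\lceil\alpha\rceil^{\{\alpha\}}.$$

Here $b\le\alpha$. For irrational $\alpha$ and such $D$, Thm. 3 yields

$$R(D)=\min\Big\{\tfrac12\log\frac{\gamma_\alpha}D,\ \alpha\log M\Big\}-O\big(\sqrt{\log M}\big).$$

The two branches meet at $D=\gamma_\alpha M^{-2\alpha}$. To first order in $\log M$, a sampler that is $\alpha$ times slower needs $\alpha$ times as many bits per sample, which is the least possible.

Now let $\alpha=p\ge2$ be an integer and let $\phi=0$. Then $X[i]=A[pi]$, so $R(D)\le\log M$ for all $D$. This attains the minimum in Thm. 2(b). At $D=M^{-2p}$ the gap $\Delta(D)$ is at least $(p-1)\log M$, so irrationality cannot be dropped from Thm. 3.

In this example $R_G$ is continuous in $\alpha$ and independent of $\phi$. Yet an arbitrarily small irrational detuning multiplies the zero-distortion rate of the actual signal by about $p$. The Gaussian model does not see this effect.

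**The role of asynchrony.** By Lemma A.1, information is lost only at finitely many local phases. A synchronous sampler may return to these phases periodically, while an asynchronous one visits each at most once. By Thm. 1(c), for i.i.d. symbols and a.e. phase, the waveform itself is a function of its samples. In the analog-to-digital compression problem of [5], these signals therefore have no positive critical sampling rate.

**Limitations.** Some assumption like bandlimitedness is necessary. If the pulses last less than one sampling interval, then under asynchronous sampling a positive fraction of the symbols affects no sample. A nonzero bandlimited signal does not have finite memory, so our theorems concern a different class of sources from those in [1], [2].

The threshold $D_0$ in Thm. 1 is not explicit, and we do not address decoding complexity. Thm. 3 is restricted to one pulse. We do not know whether its $\sqrt{\log M}$ term is necessary.

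## 5. Conclusion

For bandlimited digital signals that satisfy Assumptions 1 and 2, asynchronous sampling preserves the information rate at every sampling rate and phase. Synchronous sampling can fail at finitely many phases, and for one pulse with i.i.d. symbols we found its worst-case loss exactly. For asynchronously sampled uniform PAM, the Gaussian RDF is correct to within $O(\sqrt{\log M})$ until it reaches the entropy of the data. This identifies the range of distortions over which the Gaussian model can be trusted.

## Appendix A. Proofs of Thms. 1 and 2

We first prove two auxiliary lemmas, both valid for every $\alpha>0$.

Given $K\ge1$ and a finite set $\mathcal V\subset\mathbb R^J$, call a phase $\psi$ *exceptional* if some real one-sided $d$ satisfies

$$\mathsf G_\psi d=0,\qquad d[0]\ne0,\qquad d[0],\dots,d[K-1]\in\mathcal V-\mathcal V .$$

This property depends only on $\psi$ modulo $\alpha$.

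**Lemma A.1.** *There is a $K$ such that, for every finite $\mathcal V$, the interval $[0,\alpha)$ contains finitely many exceptional phases. If $J=1$, it contains at most $\lceil\alpha B\rceil-1$ of them.*

*Proof.* Let $n=\lceil\alpha B\rceil$. To a one-sided $d$ with $\mathsf G_\psi d=0$, associate the $H^2$ vector functions

$$y_m(z)=\sum_{k\ge0}d[k]\,e^{j2\pi m(\psi-k)/\alpha}z^k,\qquad m\in\mathbb Z .$$

Since $y_m(e^{-j2\pi f})=e^{j2\pi m\psi/\alpha}\hat d(f+m/\alpha)$, Eqn. (1) gives

$$\sum_m\hat g\big(f+\tfrac m\alpha\big)^Ty_m(e^{-j2\pi f})=0\quad\text{for a.e. }f.\tag{A.1}$$

The coefficients of this equation do not depend on $\psi$, so solutions that come from different phases can be combined.

For $|f|<B/2$, only the terms with $|m|\le n$ contribute. Let $\mathcal K$ be the set of all $(y_m)_{|m|\le n}$, with $y_m\in\mathbb F^J$, that satisfy (A.1) for a.e. $|f|<B/2$. It is a vector space over $\mathbb F$.

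Suppose that $y\in\mathcal K$ has $y_m=0$ for all $m\ne0$. After clearing denominators, $y_0$ is bounded and analytic, and $\hat g(f)^Ty_0(e^{-j2\pi f})=0$ a.e. The real and imaginary parts of its Taylor coefficients are then one-sided sequences that generate the zero waveform. By Assumption 1, $y_0=0$.

Thus the projection $y\mapsto(y_m)_{m\ne0}$ is injective on $\mathcal K$, and there is a matrix $\mathsf P$ over $\mathbb F$ with

$$y_0=\mathsf P\,(y_m)_{m\ne0}\quad\text{for all }y\in\mathcal K.\tag{A.2}$$

Choose $K\ge1$ larger than the order of every pole of the entries of $\mathsf P$ at $z=0$.

Fix $v=(v_0,\dots,v_{K-1})$ with $v_0\ne0$. Suppose that at each of $2n+1$ distinct phases $\psi^{(s)}\in[0,\alpha)$, the kernel of $\mathsf G_{\psi^{(s)}}$ contains a one-sided sequence that begins with $v$. Let $y^{(s)}\in\mathcal K$ be the associated solutions. By the invertibility of Vandermonde matrices, there are complex numbers $\beta_s$ with

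$$\sum_s\beta_se^{j2\pi m\psi^{(s)}/\alpha}=\mathbb 1\{m=0\},\qquad|m|\le n .$$

Put $y=\sum_s\beta_sy^{(s)}\in\mathcal K$. Then $y_0(0)=v_0$, while each $y_m$ with $m\ne0$ vanishes to order at least $K$ at the origin. By (A.2), $y_0(0)=0$, a contradiction. So each $v$ accounts for at most $2n$ phases. Since $(\mathcal V-\mathcal V)^K$ is finite, the first claim follows.

Now let $J=1$, and suppose that there are $n$ distinct exceptional phases, with associated solutions $y^{(s)}$. For $f\in(-\frac B2,-\frac B2+\frac1\alpha)$, only $m=0,\dots,n-1$ contribute to (A.1). Since $g\ne0$, the coefficient vector is nonzero for a set of such $f$ of positive measure. On this set the $n\times n$ determinant $\det(y_m^{(s)})$ vanishes, so by Fact 1 it vanishes identically. But at $z=0$ it equals $\prod_sd^{(s)}[0]$ times a nonzero Vandermonde determinant, a contradiction. ∎

Fix this $K$. For an $S$-bounded process $V$, not necessarily stationary, let $X_V[i]$ denote the samples obtained when $V$ replaces $A$.

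**Lemma A.2.** *Fix a finite $\mathcal V$, numbers $S,\epsilon>0$, and a compact set $\mathcal G\subset[0,\alpha]$ with no exceptional phase. There are $D_0>0$ and $l_0$ with the following property. If $l\ge l_0$, $V$ is $\mathcal V$-valued and $S$-bounded, and $\mathbb E\|X_V^l-\hat X^l\|^2\le lD_0$, then*

$$\sum_{0\le k<N:\ \psi_k\in\mathcal G}H\big(V[k]\,\big|\,V^k,\hat X^l\big)\le\epsilon N .$$

*Proof.* Fix $\delta>0$ and $\psi\in\mathcal G$. Let $\mathcal N\subset\mathbb R^{JK}$ be the subspace of initial segments $(d[0],\dots,d[K-1])$ of the real one-sided solutions of $\mathsf G_\psi d=0$. It is disjoint from the finite set

$$\mathcal F=\{v\in(\mathcal V-\mathcal V)^K:v_0\ne0\}.$$

A real vector space is not a finite union of proper subspaces. Hence some $w\in\mathcal N^\perp$ satisfies $|w^Tv|\ge1$ for all $v\in\mathcal F$.

Extend $w$ by zeros. It is orthogonal to the kernel of the restriction of $\mathsf G_\psi$ to one-sided sequences, so it lies in the closure of the range of the adjoint. There are therefore an $L$ and a sequence $c$ supported in $[-L,L]$ such that

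$$\sum_{r\ge0}\|w[r]-(\mathsf G_\psi^Tc)[r]\|^2+\sum_{r<-L}\|(\mathsf G_\psi^Tc)[r]\|^2<\delta.\tag{A.3}$$

For fixed $(w,c,L)$, this is an open condition on $\psi$. By compactness, finitely many pairs $(w,c)$ and a common $L$ serve all of $\mathcal G$. Let $C$ be the largest value of $\|c\|^2$ among them.

For an interior $k$ with $\psi_k\in\mathcal G$, take a pair that serves $\psi_k$ and form

$$U_k=\sum_ic[i]\hat X[i_k+i]-\sum_{-L\le r<0}(\mathsf G_{\psi_k}^Tc)[r]^TV[k+r].$$

This is a function of $(V^k,\hat X^l)$. By (3) and (A.3), it differs from $w^T(V[k],\dots,V[k+K-1])$ by an error whose second moment is at most

$$2S\delta+2C\sum_{|i|\le L}\mathbb E\big(X_V[i_k+i]-\hat X[i_k+i]\big)^2 .$$

Choose $v\in\mathcal V^K$ to minimize $|U_k-w^Tv|$. If the error is smaller than $\frac12$ in magnitude, then $v_0=V[k]$ by the choice of $w$.

The map $k\mapsto i_k$ is at most $\lceil\alpha\rceil$-to-one. Apply Chebyshev's inequality, and count the non-interior indices as errors. The error probabilities then sum to at most

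$$8S\delta N+8C(2L+1)\lceil\alpha\rceil\,lD_0+O(1).$$

Choose $\delta$ small, then $D_0$ small, then $l_0$ large. Fano's inequality and the concavity of $\eta_{|\mathcal V|}$ complete the proof. ∎

Let $\alpha$ be irrational, and take for $\mathcal G$ the complement of short open intervals around the exceptional phases. By equidistribution, the fraction of indices with $\psi_k\notin\mathcal G$ can be made arbitrarily small. Each such index contributes at most $\log|\mathcal V|$ to the chain rule. Hence, for all $\mathcal V$, $S$ and $\epsilon$, there is a $D_0>0$ such that for all large $l$ and all $V$ as in Lemma A.2,

$$\mathbb E\|X_V^l-\hat X^l\|^2\le lD_0\quad\Longrightarrow\quad H(V^N|\hat X^l)\le\epsilon N.\tag{A.4}$$

**Proof of Thm. 1(a).** For the converse, consider codes of rate $R$ that achieve some $D<D_0$. By (A.4) with $V=A$, for large $l$,

$$lR\ge I(A^N;\hat X^l)\ge N(\bar H-\epsilon).$$

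For achievability, the Shannon–McMillan theorem [21] gives a set of at most $e^{N(\bar H+\epsilon)}$ values of $A^N$ whose probability tends to one. Let the codebook consist of the zero vector and the sample blocks generated by these values, with all other symbols set to zero. Encode $X^l$ to its nearest codeword. With $a=\max_{x\in\mathcal A}\|x\|$, the expected squared error is at most $2S\tau_l+2\Gamma Na^2\cdot o(1)=o(l)$, by (2). Thus $R(D)\le\alpha\bar H$ for every $D$, whether or not $\alpha$ is rational. ∎

**Proof of Thm. 1(b).** Let $A'$ be a conditionally independent copy of the whole sequence $A$, given $\hat X^l$. Then $V=A-A'$ is $4S$-bounded, takes values in $\mathcal A-\mathcal A$, and satisfies $\mathbb E\|X_V^l\|^2\le4lD_0$.

Apply (A.4) to $V$ with the zero reconstruction. For any $\delta>0$ and a small enough $D_0$, it gives $H(V^N)\le\delta N$. Since the $A[k]$ are independent,

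$$\sum_{k=0}^{N-1}I(A[k];V[k])\le I(A^N;V^N)\le\delta N .$$

The variables $A[k]$ and $A'[k]$ have the same law. Hence $\mathbb EV[k]=0$ and $\mathbb E\|V[k]\|^2=2\,\mathbb E\,A[k]^TV[k]$. As $|A[k]^TV[k]|\le2a^2$, Pinsker's inequality yields

$$\mathbb E\|V[k]\|^2\le4a^2\sqrt{2I(A[k];V[k])}.$$

The average of $\Pr(A'[k]\ne A[k])$ is therefore at most $4a^2\sqrt{2\delta}/d_{\min}^2$, where $d_{\min}$ is the minimum distance of $\mathcal A$. Finally, $A'[k]$ is a randomized estimate based on $\hat X^l$, so the MAP estimate does at least as well. ∎

**Proof of Thm. 1(c).** Let $P(\psi)$ be the least error probability in guessing $A[0]$ from $(X_c(\psi+i\alpha))_{i\in\mathbb Z}$. This function is $\alpha$-periodic. It is an infimum over continuous randomized rules that use finitely many samples, so it is upper semicontinuous and hence measurable.

By stationarity, the least error probability for $A[k]$ at phase $\phi$ is $P(\phi-k)$. Part (b) with $\hat X^l=X^l$ gives $\frac1N\sum_{k=0}^{N-1}P(\phi-k)\to0$ for every $\phi$. Averaging over $\phi$ gives $\langle P\rangle=0$. So for a.e. $\phi$, we have $P(\phi-k)=0$ for all $k$. ∎

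**Proof of Thm. 2.** Let $\mathcal G$ consist of those of the $p$ local phases that are not exceptional. For all but finitely many $\phi\in[0,\alpha)$, it contains all $p$ of them. Then (A.4) holds, and (a) follows as in Thm. 1(a).

For (b), put $\nu=\min\{p,\lceil\alpha B\rceil-1\}$. By Lemma A.1, at most $\nu$ local phases are exceptional. By independence and Lemma A.2, codes with a small enough distortion satisfy

$$lR\ge\sum_{k:\ \psi_k\in\mathcal G}\big(\bar H-H(A[k]\,|\,A^k,\hat X^l)\big)\ge N\big((1-\tfrac\nu p)\bar H-\epsilon\big)-O(1).$$

To attain this bound, note that $B>\nu/\alpha$ and take

$$g(t)=\operatorname{sinc}\big((B-\tfrac\nu\alpha)t\big)\prod_{s=0}^{\nu-1}\sin\frac{\pi(t-\phi+s)}\alpha .$$

This pulse satisfies Assumption 1. Moreover, $g(\phi+i\alpha-k)=0$ for all $i$ whenever $k\bmod p\in\{0,\dots,\nu-1\}$. These symbols do not affect the samples. The code from the proof of Thm. 1(a), built on the remaining symbols, has rate arbitrarily close to $\alpha(1-\nu/p)\bar H$. ∎

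## Appendix B. Proof of Thm. 3

Here $J=1$. Fix an auxiliary noise variance $\sigma^2>0$ and put $\Lambda=\log(1+\Gamma/\sigma^2)$. Let $\mathsf H_\psi$ be the compression of $\mathsf I+\sigma^{-2}\mathsf G_\psi^T\mathsf G_\psi$ to one-sided sequences. Define

$$\xi(\psi)=\delta_0^T\mathsf H_\psi^{-1}\delta_0,\qquad u(\psi)=-\log\xi(\psi)\in[0,\Lambda],\qquad\bar u=\langle u\rangle .$$

Thus $\xi(\psi)$ is the mean-square error of the optimal decision-feedback equalizer at local phase $\psi$. The Schur complement and ridge regression formulas give

$$e^{u(\psi)}=\inf_{d\text{ one-sided},\ d[0]=1}\big\{\|d\|^2+\sigma^{-2}\|\mathsf G_\psi d\|^2\big\},\tag{B.1}$$

$$\xi(\psi)=\inf_c\Big\{\sum_{r\ge0}\big(\delta_0-\mathsf G_\psi^Tc\big)[r]^2+\sigma^2\|c\|^2\Big\}.\tag{B.2}$$

Both infima may be taken over finitely supported sequences. Hence $\xi$ and $1/\xi$ are both upper semicontinuous, so the $\alpha$-periodic function $u$ is continuous.

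We write $\bar u(\sigma^2)$ when the noise variance matters. By (B.1),

$$0\le\bar u(\sigma_1^2)-\bar u(\sigma_2^2)\le\log(\sigma_2^2/\sigma_1^2)\quad\text{for }\sigma_1\le\sigma_2.\tag{B.3}$$

So $\bar u$ is continuous in $\sigma^2$. It tends to zero as $\sigma\to\infty$, because $\bar u\le\Lambda$.

**Lemma B.1.** *For every $\alpha>0$ and $\sigma>0$, we have $\mathcal E(u)\le(B-\frac1\alpha)^+\Lambda\le b\bar u$. Consequently, for all real $s$,*

$$\langle(u-\bar u)^2\rangle\le2b\bar u,\qquad\langle e^{s(u-\bar u)}\rangle\le e^{s^2b\bar u}.\tag{B.4}$$

*Proof.* We compare the Toeplitz matrices of $e^u$ and $e^{-u}$ with the solutions of two nearly identical stationary prediction problems.

*Step 1: change of variables.* To a square-summable complex array $y=(y_m[k])_{m\in\mathbb Z,\,k\ge0}$, associate the family of one-sided sequences

$$d_\psi[k]=\sum_my_m[k]\,\omega_m(\psi-k).$$

This map is unitary onto the measurable families with $\langle\|d_\psi\|^2\rangle<\infty$.

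For finitely supported $y$, put $\Phi(t)=\sum_{m,k}y_m[k]\,\omega_m(t-k)g(t-k)$. Then

$$(\mathsf G_\psi d_\psi)[i]=\Phi(\psi+i\alpha),\qquad\hat\Phi(f)=\sum_m\hat g\big(f+\tfrac m\alpha\big)\hat y_m(f).$$

In particular, $\langle\|\mathsf G_\psi d_\psi\|^2\rangle=\|\Phi\|_{L^2}^2/\alpha$.

Let $\mathsf C_f$ be the infinite matrix with entries $(\mathsf C_f)_{r,m}=\alpha^{-1/2}\hat g(f+r+m/\alpha)$. It has at most $\lceil\alpha B\rceil$ nonzero entries in each row and at most $\lceil B\rceil$ in each column, so $\|\mathsf C_f\|^2\le\Gamma$. Parseval's identity gives

$$\langle d_\psi^*\mathsf H_\psi d_\psi\rangle=\int_0^1\big(\|\hat y(f)\|^2+\sigma^{-2}\|\mathsf C_f\hat y(f)\|^2\big)df.\tag{B.5}$$

Both sides are bounded quadratic forms, so (B.5) holds for every square-summable $y$.

*Step 2: two truncations.* Let $\mathsf C_{f,n}$ consist of columns $0,\dots,n-1$ of $\mathsf C_f$. Obtain $\mathsf C'_{f,n}$ from it by deleting every row in which $\mathsf C_f$ has a nonzero entry outside these columns. Put

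$$\mathsf W_n=\mathsf I+\sigma^{-2}\mathsf C_{f,n}^*\mathsf C_{f,n},\qquad\mathsf W'_n=\mathsf I+\sigma^{-2}(\mathsf C'_{f,n})^*\mathsf C'_{f,n}.$$

Let $\Psi_n$ and $\Psi'_n$ be the integrals over $f\in[0,1]$ of $\log\det\mathsf W_n$ and $\log\det\mathsf W'_n$.

If a nonzero row $r$ of $\mathsf C_{f,n}$ is deleted, then $|f+r+m/\alpha|<B/2$ either for both $m=-1,0$ or for both $m=n-1,n$. The number of such rows, integrated over $f$, is thus at most $2(B-\frac1\alpha)^+$. Restoring one row increases the log-determinant by at most $\Lambda$. Hence

$$\Psi_n-\Psi'_n\le2\big(B-\tfrac1\alpha\big)^+\Lambda.\tag{B.6}$$

*Step 3: the Toeplitz matrix of $e^u$.* For $x\in\mathbb C^n$, let $p_x=\sum_{m=0}^{n-1}x_m\omega_m$. Take any $y$ supported on $0\le m<n$ with $y_m[0]=x_m$. Then $d_\psi[0]=p_x(\psi)$.

By (B.1), the left side of (B.5) is at least $\langle e^u|p_x|^2\rangle=x^*\mathsf T_n(e^u)x$. The right side equals $\int\hat y^*\mathsf W_n\hat y\,df$. Minimizing over $y$ gives $\mathsf T_n(e^u)\preceq\mathsf Q(\mathsf W_n)$. By Fact 2,

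$$\log\det\mathsf T_n(e^u)\le\Psi_n.\tag{B.7}$$

*Step 4: the Toeplitz matrix of $e^{-u}$.* Let $\mathsf T=\mathsf T_n(e^{-u})$. Take $d_\psi=p_x(\psi)\mathsf H_\psi^{-1}\delta_0$, which is measurable in $\psi$ by the Neumann series. The left side of (B.5) equals $x^*\mathsf Tx$.

Since $d_\psi[0]=e^{-u(\psi)}p_x(\psi)$, the corresponding array has $(y_m[0])_{0\le m<n}=\mathsf Tx$. On the right side of (B.5), keep only the coordinates $0\le m<n$ of $\hat y$, and only the rows of $\mathsf C_f$ supported on them. Fact 2 then gives

$$x^*\mathsf Tx\ge(\mathsf Tx)^*\mathsf Q(\mathsf W'_n)(\mathsf Tx).$$

Thus $\mathsf Q(\mathsf W'_n)\preceq\mathsf T^{-1}$, and

$$\log\det\mathsf T_n(e^{-u})\le-\Psi'_n.\tag{B.8}$$

*Step 5: conclusion.* Add (B.7) and (B.8). By Fact 3, the sum of the left sides tends to $2\mathcal E(u)$. So (B.6) gives $\mathcal E(u)\le(B-\frac1\alpha)^+\Lambda$.

By concavity, $\log(1+\lambda/\sigma^2)\ge\lambda\Lambda/\Gamma$ for $\lambda\in[0,\Gamma]$. Therefore

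$$\Psi_n\ge\frac\Lambda\Gamma\int_0^1\operatorname{tr}(\mathsf C_{f,n}^*\mathsf C_{f,n})\,df=\frac{n\Lambda\|g\|_{L^2}^2}{\alpha\Gamma}.$$

Divide (B.8) by $n$, use (B.6), and let $n\to\infty$. This gives $\bar u\ge\Lambda\|g\|_{L^2}^2/(\alpha\Gamma)$, and hence $(B-\frac1\alpha)^+\Lambda\le b\bar u$.

The first bound in (B.4) follows from Parseval's identity. The second is Fact 3 with $n=1$ and $v=su$. ∎

From now on $\alpha$ is irrational.

**Lemma B.2.** *For every $D>0$, we have $R(D)\le R_G(D)\le\frac\alpha2\bar u(D)$.*

*Proof.* Let $\mathsf K_l\preceq\Gamma\mathsf I$ be the covariance of $X^l$, with eigenvalues $\lambda_i$. The information RDF per sample of the corresponding Gaussian vector is [21]

$$r_l(D)=\frac1{2l}\sum_i\Big(\log\frac{\lambda_i}\theta\Big)^+,\qquad\text{where }\ \frac1l\sum_i\min\{\lambda_i,\theta\}=D .$$

Note that $\theta\ge D$. If $\operatorname{tr}\mathsf K_l\le lD$, then $r_l(D)=0$ and the zero reconstruction suffices.

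The function $r=\limsup_lr_l$ is finite and convex on $(0,\infty)$, and hence continuous. The standard converse therefore gives $R_G(D)\ge r(D)$.

We show that $r(D)$ is achievable for both PAM and Gaussian symbols. Pass to an eigenbasis of $\mathsf K_l$, and reconstruct the coordinates with $\lambda_i\le\theta$ as zero. Fix $\delta>0$. For $s\ge1$, let $X_s$ collect the $n_s$ coordinates with $(1+\delta)^{s-1}<\lambda_i/\theta\le(1+\delta)^s$. The number of nonempty groups is bounded independently of $l$.

Quantize $X_s/\|X_s\|$ using Fact 4 with $\rho^2=(1+\delta)^s$. If the gain $\|X_s\|$ were known exactly, the expected squared error would be at most $\mathbb E\|X_s\|^2/\rho^2\le n_s\theta$. Round each gain to the nearest point of $\{0,\dots,l\}$. Since $\mathbb E\|X^l\|^4=O(l^2)$, this changes the reconstruction by $O(1)$ in mean square.

The distortion of this code is at most $D+o(1)$, and its rate is at most $r_l(D)+\frac12\log(1+\delta)+o(1)$. Thus $R(D)\le r(D)=R_G(D)$.

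For the last inequality, set $\sigma^2=D$. Let $\mathsf H^{(N)}$ be the section of $\mathsf I+\sigma^{-2}\mathsf G_\phi^T\mathsf G_\phi$ on the indices $[0,N)$. The symbols outside $[0,N)$ contribute a positive semidefinite matrix of trace $\tau_l$ to $\mathsf K_l$. Hence

$$2l\,r_l(D)\le\log\det(\mathsf I+\sigma^{-2}\mathsf K_l)\le\log\det\mathsf H^{(N)}+\tau_l/\sigma^2 .$$

The determinant of $\mathsf H^{(N)}$ is the product over $k$ of the pivots

$$\min\big\{d^T\mathsf H^{(N)}d:\ d[k]=1,\ \operatorname{supp}d\subset[k,N)\big\}.$$

Let $e^{u_L(\psi)}$ be the infimum in (B.1) over sequences supported in $[0,L]$. For $k<N-L$, the $k$-th pivot is at most $e^{u_L(\psi_k)}$. Each remaining pivot is at most $e^\Lambda$. The functions $u_L$ are continuous and decrease to $u$. Equidistribution and (2) give $r(D)\le\frac\alpha2\langle u_L\rangle$, and we let $L\to\infty$. ∎

Put $\mu=2\log M$, and define the continuous function

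$$\chi(x)=\min\Big\{\tfrac12\log\tfrac{\pi e}3+\tfrac12(\mu-x)^+,\ \ \eta_M\big(\min\{1,e^{\mu-x}\}\big)\Big\}.$$

**Lemma B.3.** *For all $D>0$ and $\sigma>0$,*

$$R(D)\ge\alpha\log M-\alpha\langle\chi(u)\rangle-\tfrac12\log(1+D/\sigma^2).$$

*Proof.* Let $Y^l=X^l+\sigma Z^l$, where $Z^l$ is independent standard Gaussian noise. For a code with rate $R$ and distortion $D_l$,

$$I(A^N;Y^l)\le I(\hat X^l;Y^l)+I(X^l;Y^l|\hat X^l)\le lR+\tfrac l2\log(1+D_l/\sigma^2).\tag{B.9}$$

Restrict $c$ in (B.2) to $[-L,L]$, add the term $\sum_{r<-L}(\mathsf G_\psi^Tc)[r]^2$, and call the resulting minimum $\xi_L(\psi)$. The functions $\xi_L$ are continuous on $[0,\alpha]$ and decrease to $\xi$. For an interior $k$, use the minimizing $c$ to form

$$U_k=\sum_ic[i]Y[i_k+i]-\sum_{-L\le r<0}(\mathsf G_{\psi_k}^Tc)[r]\,A[k+r].$$

By (3), $\mathbb E(A[k]-U_k)^2=\xi_L(\psi_k)$. Write this value as $e^{-x}$.

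The constellation spacing satisfies $d_{\min}^2=12/(M^2-1)$. Rounding $U_k$ therefore errs with probability at most $\min\{1,M^2e^{-x}\}$.

For a second bound we follow [11]. Let $W$ be independent and uniform on $(-d_{\min}/2,d_{\min}/2)$. Then

$$H(A[k]\,|\,U_k)+\log d_{\min}=h(A[k]+W\,|\,U_k)\le\tfrac12\log\big(2\pi e\,(e^{-x}+d_{\min}^2/12)\big).$$

Thus $H(A[k]|U_k)\le\frac12\log\frac{\pi e}6+\frac12\log(1+e^{\mu-x})$. Together with Fano's inequality, this gives $H(A[k]\,|\,A^k,Y^l)\le\chi(x)$.

By the chain rule and equidistribution,

$$\liminf_{l\to\infty}\tfrac1lI(A^N;Y^l)\ge\alpha\log M-\int_0^\alpha\chi\big(-\log\xi_L(\psi)\big)\,d\psi .$$

Let $L\to\infty$ and combine this with (B.9). ∎

We can now prove the theorem. The bound $\Delta(D)\ge0$ follows from Lemma B.2 and Thm. 1(a).

**Parts (a) and (b).** Let $t=\min\{R_G(D),\alpha\log M\}$. We may assume $t>0$. By Lemma B.2 and (B.3), there is a $\sigma^2\ge D$ with $\frac\alpha2\bar u=t$. Then $\bar u\le\mu$. Lemma B.3, with the first term of $\chi$, gives

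$$R(D)\ge\tfrac\alpha2\langle\min\{u,\mu\}\rangle-c_0=t-\tfrac\alpha2\langle(u-\mu)^+\rangle-c_0 .$$

By (B.4),

$$\langle(u-\mu)^+\rangle\le\tfrac12\langle|u-\bar u|\rangle\le\tfrac12\sqrt{2b\mu}=\sqrt{b\log M},$$

which proves (a).

Under the hypothesis of (b), $\mu-\bar u\ge\epsilon\mu$. The inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$, gives

$$\langle(u-\mu)^+\rangle\le\frac{2b\bar u}{4\epsilon\mu}\le\frac b{2\epsilon},$$

which proves (b).

**Part (c).** Here $\bar u(D)\ge(1+\epsilon)\mu$, by Lemma B.2. Choose $\sigma^2>D$ with $\bar u=(1+\frac\epsilon2)\mu$. By (B.3), $D/\sigma^2\le M^{-\epsilon}$.

Take $s=\epsilon/(6(1+b))\in(0,1)$. By (B.4),

$$\langle\min\{1,e^{\mu-u}\}\rangle\le\langle e^{s(\mu-u)}\rangle\le\exp\Big(-\frac{s\epsilon\mu}2+\frac32s^2b\mu\Big)\le M^{-\kappa}.$$

Lemma B.3, with the second term of $\chi$, and the concavity of $\eta_M$ now give

$$\Delta(D)\le\alpha\,\eta_M(M^{-\kappa})+\tfrac12M^{-\epsilon}\le\big(\tfrac12+\alpha+2\alpha\log M\big)M^{-\kappa}.$$

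This completes the proof of Thm. 3. ∎
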